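\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools,booktabs}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{step}{Step}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A\arabic{alemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}

\title[The Smoothness Threshold for Root-$NT$ Inference]{The Smoothness Threshold for Root-$NT$ Inference in Panel Data Models with Nonlinear Factor Structure}
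\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the panel regression studied by Maschmann and Westerlund, $m$ latent factors enter through unknown unit-specific functions of H\"older smoothness $\lambda$. Their sieve common correlated effects (CCE) estimator is asymptotically normal under conditions that require $T/N\to0$. With splines, the smoothness required diverges as $T$ approaches $N$. This paper finds the smoothness that is needed when $T=N^{\rho+o(1)}$, for every $\rho>0$. The main maintained conditions are that the errors are independent across units, that the factors are mixing and have a density, and that the cross-sectional average of the factor functions has a Lipschitz inverse. The threshold is $\lambda^*=\max\{m(1+\rho)/(4\rho),(1+\rho)/2\}$. If $\lambda>\lambda^*$, a new closed-form CCE estimator has the same normal limit as least squares with the factor components known. If $\lambda<\lambda^*$, no estimator is uniformly $\sqrt{NT}$-consistent, even with Gaussian errors. For proportional $N$ and $T$ the threshold is $\max\{m/2,1\}$.
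\end{abstract}

\maketitle

\noindent\textbf{JEL Classification:} C13; C14; C33.

\section{Introduction}\label{intro}

Suppose that an outcome $y_{i,t}\in\R$ and regressors $x_{i,t}\in\R^d$ are recorded for units $i=1,\dots,N$ in periods $t=1,\dots,T$, and that
\begin{align}
y_{i,t}&=x_{i,t}'\beta+g_i(f_t)+\varepsilon_{i,t},\label{y}\\
x_{i,t}&=G_i(f_t)+v_{i,t}.\label{x}
\end{align}
The common factors $f_t\in\R^m$ are latent, and their number is unknown. The errors $\varepsilon_{i,t}$ and $v_{i,t}$ are idiosyncratic. The functions $g_i$ and $G_i=[G_{1,i},\dots,G_{d,i}]'$ are unknown and have H\"older smoothness $\lambda$. They need not be indexed by a finite-dimensional loading, so each unit may respond to the factors in its own way. The object of interest is $\beta$.

With linear $g_i$ and $G_i$, this is the setting of the common correlated effects (CCE) estimator of Pesaran (2006), and a special case of the model of Bai (2009). The nonparametric version is due to Maschmann and Westerlund (2025), henceforth MW. They project the data off a sieve basis evaluated at the cross-sectional averages. Their Theorem 1 states that the resulting ``SCCE'' estimator is $\sqrt{NT}$-consistent and asymptotically normal. It requires $T/N\to0$. For splines and $T=N^\rho$, their Remark 2 gives the smoothness condition
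\begin{equation}\label{mw}
\lambda>\frac{m(1+\rho)}{4\rho}\quad\text{if }\rho\le\frac19,
\qquad
\lambda>\frac{2m(1+\rho)}{1-\rho}\quad\text{if }\frac19<\rho<1 .
\end{equation}
No amount of smoothness covers $\rho\ge1$. This raises the question of how much of \eqref{mw} is a feature of the problem itself.

We answer this question for $T=N^{\rho+o(1)}$ and any $\rho\in(0,\infty)$. The errors are independent across units and may be serially correlated, and the factors are mixing and have a density, as in MW. Their rank condition is imposed in a uniform form, and their high-level sieve conditions are dropped. Define
\begin{equation}\label{star}
\lambda^*\equiv\max\left\{\frac{m(1+\rho)}{4\rho},\ \frac{1+\rho}{2}\right\}.
\end{equation}
Theorem \ref{T1} shows that when $\lambda>\lambda^*$, a new estimator, called adjugate CCE (ACCE), has the limiting distribution obtained by MW. It also provides consistent standard errors. Theorem \ref{T2} shows that when $\lambda<\lambda^*$, every estimator misses the $\sqrt{NT}$ rate by a power of $N$ in the worst case. Only $\lambda=\lambda^*$ is left undecided.

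The bound in \eqref{mw} equals $\lambda^*$ for $\rho\le1/9$ and exceeds it for all larger $\rho$. Table \ref{tab} shows the size of the gap. The application in MW has $N=313$ and $T=48$, so that $\rho\approx2/3$.

\begin{table}[h]
\caption{The value that $\lambda$ must exceed when $m=2$ and $T=N^\rho$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$\rho$ & $1/9$ & $1/3$ & $2/3$ & $1$ & $2$\\
\midrule
Condition \eqref{mw} & $5$ & $8$ & $20$ & not covered & not covered\\
Threshold $\lambda^*$ & $5$ & $2$ & $5/4$ & $1$ & $3/2$\\
\bottomrule
\end{tabular}
\end{table}

The closest other work writes the heterogeneity as a smooth function $g(\gamma_i,f_t)$ of finite-dimensional unit and time effects. Freeman and Weidner (2023) derive rates of convergence in that model. Beyhum and Mugnier (2025) obtain $\sqrt{NT}$ inference by clustering in both dimensions. They assume two derivatives, conditionally independent errors, Lipschitz inversion of both unit and time averages, and $N^{1/3}\ll T\ll N^3$ up to logarithms. Freeman and Kristensen (2026) combine orthogonal moments with two-way smoothing on estimated eigenfunctions, and Chen and Freeman (2026) target only the heterogeneity that the two equations share. These methods draw on the low dimension of $\gamma_i$, which \eqref{y}--\eqref{x} do not provide. With one factor and two derivatives, Theorem \ref{T1} covers $1/7<\rho<3$ with no structure on the unit side. The results are not nested, however. Unit-side structure is an additional resource, and eigenfunction proxies do not need informative averages. We are not aware of an earlier lower bound for \eqref{y}--\eqref{x} under a rank condition.

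Several of our tools are borrowed. Using one noisy measurement as an instrument for another goes back to Madansky (1964) in factor analysis and to Hausman et al.\ (1991) in polynomial regression. Removing the bias of a matrix inverse by determinant weighting is the idea behind the determinantal averaging of Derezi\'nski and Mahoney (2019). That the bias in a partially linear model is a product of two approximation errors was shown by Donald and Newey (1994), and the use of separate samples for the two is from Newey and Robins (2018). Bonhomme et al.\ (2024) obtain higher-order insensitivity to estimated effects by a different, likelihood-based route. The lower bound for the first term in \eqref{star} adapts arguments of Wang et al.\ (2008), Robins et al.\ (2009) and Shen et al.\ (2020). The one for the second term combines moment matching, as in Cai and Low (2011), with factors too weak to be detected. The role of such factors in linear panels is studied by Armstrong et al.\ (2022).

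Section \ref{model} describes the estimator, Section \ref{results} contains the assumptions and the two theorems, and Section \ref{conc} concludes. Appendix \ref{appA} proves the main results, using auxiliary lemmas that are proved in Appendix \ref{appB}.

\smallskip
\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\adj$ for the adjugate. For a multi-index $a$, $|a|$ is its order, $x^a$ the monomial and $\nabla^a$ the derivative. A subscript $J$ selects the rows in $J$. The positive constants $c$ and $C$ do not depend on $N$, $T$, $i$ or $t$, and may differ between appearances. ``With probability approaching one'' is abbreviated w.p.a.1, and total variation distance is abbreviated TV.

\section{Motivation and Estimation Procedure}\label{model}

Put $p\equiv d+1$ and $z_{i,t}\equiv[y_{i,t},x_{i,t}']'$. Then
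\[
z_{i,t}=\cG_i(f_t)+u_{i,t},\qquad
\cG_i\equiv[g_i+\beta'G_i,\,G_i']',\qquad
u_{i,t}\equiv[\varepsilon_{i,t}+\beta'v_{i,t},\,v_{i,t}']'.
\]
Stacking over time gives $y_i$, $X_i$, $\varepsilon_i$, $V_i$, $F$, $g_i(F)$ and $G_i(F)$, each with $T$ rows. For a set $S$ of units, let $\overline z_{S,t}$, $\overline u_{S,t}$ and $\mu_S$ be the averages of $z_{i,t}$, $u_{i,t}$ and $\cG_i$ over $S$. Write $\mu\equiv N^{-1}\sum_{i=1}^N\cG_i$.

A cross-sectional average measures $\mu(f_t)$ with an error of order $N^{-1/2}$. In CCE this error enters the residuals of both $y_i$ and $X_i$. It leaves a bias of order $1/N$ even in the linear model (Westerlund and Urbain, 2015), and this bias matters unless $T/N\to0$. Using different units for the two residuals removes their covariance. However, each residual is still biased, because a projection matrix is a nonlinear function of the proxy. To cover every $\rho$, this bias has to be removed to all orders.

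Let $P$ be a basis matrix with $K$ columns. Let $W$ be an instrument matrix of the same size and of full column rank, and put $B\equiv(W'W)^{-1}W'$. The instrumental variables residual maker is $I-P(BP)^{-1}B$. Multiplying it by $\det(BP)$ gives
\begin{equation}\label{Q}
Q(P)\equiv\det(BP)\,I-P\adj(BP)B .
\end{equation}
This matrix has two useful properties. First, $Q(P)P=0$. Second, if $P_{t\cdot}$ is row $t$ of $P$ and $B_{\cdot t^*}$ is column $t^*$ of $B$, then
\begin{equation}\label{border}
Q(P)_{t,t^*}=\det\begin{bmatrix}BP&B_{\cdot t^*}\\P_{t\cdot}&1\{t=t^*\}\end{bmatrix},
\end{equation}
which is linear in each column of $P$. Hence, for fixed $W$ and independent columns, $\E Q(P)=Q(\E P)$. On average, the noisy matrix annihilates the noise-free basis exactly, whatever the distribution of the noise. The columns can be made independent by computing them from disjoint groups of units.

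To implement this, fix a polynomial degree $q\ge1$ and set
\[
\ell\equiv\log N,\qquad R\equiv\log\ell,\qquad s\equiv\exp(\sqrt\ell),\qquad n\equiv\lfloor N/\ell^3\rfloor .
\]
Every power of $R$ is $o(\ell)$, every power of $\ell$ is $o(s)$, and $s=N^{o(1)}$. Write each monomial in $p$ variables as $x^a=\prod_{k=1}^{|a|}x_{j(a,k)}$. Draw disjoint groups of $n$ units uniformly at random, independently of the data. We need $2\lceil\ell^2\rceil+1$ ``pilot'' groups, and one group $S(r,a,k)$ for each $r\in\{1,2\}$, each $a$ with $1\le|a|\le q$, and each $k\le|a|$. The units in no group form the set $\cI$, which holds a fraction $1-O(1/\ell)$ of the sample.

\begin{step}[Initial estimation]
Let $\widetilde f_t\in\R^p$ be the coordinatewise median of $\overline z_{S,t}$ over the pilot groups, and let $\cT\equiv\{t:\|\widetilde f_t\|\le R\}$. Cut $\R^p$ into cubes of side $1/s$, and let $K_0$ be the number of cubes that contain some $\widetilde f_t$ with $t\in\cT$. Let $\widehat m$ be the integer in $\{1,\dots,p\}$ closest to $\log K_0/\log s$, and put
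\[
h\equiv\max\{sN^{-1/2},\,(s/T)^{1/\widehat m}\}.
\]
\end{step}

\begin{step}[Local sieve bases]
Cut $\R^p$ into cubes of side $h$, called cells. Cell $b$ has centre $c_b$, and we assign to it the $n_b$ periods $t\in\cT$ whose $\widetilde f_t$ it contains. Empty cells are ignored. For $J\subseteq\{1,\dots,p\}$ with $\widehat m$ elements, let $\mathcal A(J)$ be the set of multi-indices of order at most $q$ that are supported on $J$. For $t$ in the cell, $a\in\mathcal A(J)$ and $r=1,2$, define
\[
(W_b)_{t,a}\equiv\left(\frac{\widetilde f_t-c_b}{h}\right)^{a},\qquad
(P_{r,b})_{t,a}\equiv\prod_{k=1}^{|a|}\left(\frac{\overline z_{S(r,a,k),t}-c_b}{h}\right)_{j(a,k)} .
\]
The column $a=0$ consists of ones. In each cell, choose the $J$ that maximizes the smallest eigenvalue of $W_b'W_b/n_b$. Retain the cell if this eigenvalue is at least $1/\ell$.
\end{step}

\begin{step}[Estimation of $\beta$]
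Let $M_r$ be the $T\times T$ matrix that has the block $Q(P_{r,b})$, computed with $W=W_b$, on the periods of each retained cell $b$, and zeros elsewhere. Then
\begin{equation}\label{acce}
\widehat\beta_{ACCE}\equiv\Big(\sum_{i\in\cI}X_i'M_1'M_2X_i\Big)^{-1}\sum_{i\in\cI}X_i'M_1'M_2\,y_i .
\end{equation}
The estimator is set to zero if any of these steps is undefined.
\end{step}

The pilot in Step 1 is a median of means (see Lugosi and Mendelson, 2019). It keeps all periods close to their correct cells even when $T\gg N$ and the errors have few moments. The integer $\widehat m$ is a box-counting dimension. The set $J$ supplies local coordinates on the $m$-dimensional surface traced out by $\mu$.

\section{Assumptions and Asymptotic Results}\label{results}

The data generating process may change with $N$, provided that the dimensions, exponents and constants below stay fixed. The factors take values in a fixed open convex set $\cR\subseteq\R^m$ containing the origin, possibly $\R^m$ itself.

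\begin{definition}[H\"older-smooth functions]
Let $\underline\lambda$ be the largest integer strictly below $\lambda>0$. The $\lambda$-H\"older norm of $g$ on a set is
\[
\max_{|a|\le\underline\lambda}\sup_f|\nabla^ag(f)|+\max_{|a|=\underline\lambda}\sup_{f\ne f^*}\frac{|\nabla^ag(f)-\nabla^ag(f^*)|}{\|f-f^*\|^{\lambda-\underline\lambda}},
\]
with suprema over that set. For $\omega\ge0$, we write $g\in\Lambda(\lambda,\omega)$ if for every $x\ge1$ the norm on $\cR\cap\{\|f\|\le x\}$ is at most $Cx^\omega$.
\end{definition}

\begin{assumption}[Idiosyncratic errors]\label{A1}\leavevmode
\begin{enumerate}
\item[(a)] The pairs $(\varepsilon_i,V_i)$ have mean zero, are independent across $i$, and are jointly independent of $F$. For each $i$, $\varepsilon_i$ is independent of $V_i$.
\item[(b)] The covariance matrices of $\varepsilon_i$ and $\operatorname{vec}V_i$ have eigenvalues at most $C$. Also, $\E\|v_{i,t}\|^4\le C$ and $\E\|T^{-1/2}V_i'\varepsilon_i\|^4\le C$.
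\item[(c)] $(NT)^{-1}\sum_{i=1}^N\E(V_i'V_i)\to\Sigma_v$, which is positive definite, and $(NT)^{-1}\sum_{i=1}^N\E(V_i'\varepsilon_i\varepsilon_i'V_i)\to\Theta$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Common factors]\label{A2}
The process $\{f_t\}$ is strictly stationary, and its strong mixing coefficients satisfy $\sum_{j\ge1}\alpha_f(j)\le C$. The vector $f_t$ has a Lebesgue density $w$ with $w(f_t)=O_p(1)$. Moreover, $\E\|f_t\|^\kappa\le C$ for some $\kappa>2\omega\rho$, with $\omega$ and $\rho$ as in Assumptions \ref{A3} and \ref{A5}.
\end{assumption}

Assumption \ref{A1} holds under the error conditions of MW. In particular, the last bound in (b) follows from their mixing and moment conditions by the inequality of Yokoyama (1980). The requirement $w(f_t)=O_p(1)$ is met by any density that does not vary with $N$, and by uniformly bounded densities. The density need not be bounded away from zero. For $\rho\le1$, the moment condition on $f_t$ is implied by Assumption 4(b) of MW.

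\begin{assumption}[Function class]\label{A3}
$\|\beta\|\le C$, and the nonrandom functions $g_i$ and $G_{j,i}$ all belong to $\Lambda(\lambda,\omega)$.
\end{assumption}

\begin{assumption}[Rank condition]\label{A4}
$\|\mu(f)-\mu(f^*)\|\ge c\|f-f^*\|$ for all $f,f^*\in\cR$, and the coordinates of $\mu$ belong to $\Lambda(\lambda_0,\omega)$ for some $\lambda_0\in(1,2]$.
\end{assumption}

\begin{assumption}[Panel dimensions]\label{A5}
$\log T/\log N\to\rho\in(0,\infty)$ as $N\to\infty$.
\end{assumption}

The class $\Lambda(\lambda,\omega)$ contains the weighted H\"older ball used by MW. Assumption \ref{A4} forces $m\le d+1$. In the linear model it says that the average loading matrix has singular values bounded away from zero. Its second part follows from Assumption \ref{A3} when $\lambda>1$. It is stronger than Assumption 5 of MW, which asks for injectivity and a continuous Jacobian of full rank without uniform bounds. On the other hand, we do not use their Assumptions 4(c) and 6, which posit an approximation rate in the proxy and well-conditioned sieve Gram matrices. The two sets of assumptions are therefore not nested.

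Our first result says that $M_r$ removes the factor component with a bias that depends on the proxies only through the cell width $h$. Let $\cF$ be the $\sigma$-field generated by $F$, the choice of groups, and the data of the pilot groups.

\begin{lemma}\label{L1}
Suppose that Assumptions \ref{A1}--\ref{A5} hold and that $\lambda\le q+1$. There is an event in $\cF$, with probability tending to one, on which the following holds for $r=1,2$ and every $g$ among the functions $g_i$ and $G_{j,i}$:
\begin{enumerate}
\item[(i)] $\|\E[M_rg(F)\mid\cF]\|_\infty\le\ell^Ch^\lambda$;
\item[(ii)] $\|\Var[M_rg(F)\mid\cF]\|_{\rm op}\le\ell^C(N^{-1}+h^{2\lambda})$.
\end{enumerate}
\end{lemma}

For inference, put $\widehat\psi_i\equiv X_i'M_1'M_2(y_i-X_i\widehat\beta_{ACCE})$ and
\[
\widehat\Sigma\equiv\frac1{NT}\sum_{i\in\cI}X_i'M_1'M_2X_i,\qquad
\widehat\Theta\equiv\frac1{NT}\sum_{i\in\cI}\widehat\psi_i\widehat\psi_i' .
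\]

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1}--\ref{A5} hold.
\begin{enumerate}
\item[(i)] If $\lambda\le q+1$, then for every $\epsilon>0$,
\[
\widehat\beta_{ACCE}-\beta=\Sigma_v^{-1}\frac1{NT}\sum_{i=1}^NV_i'\varepsilon_i+o_p\Big(\frac1{\sqrt{NT}}\Big)+O_p\big(N^\epsilon[T^{-2\lambda/m}+N^{-\lambda}]\big).
\]
\item[(ii)] If $\lambda>\lambda^*$ and $q+1>\lambda^*$, then
\[
\sqrt{NT}(\widehat\beta_{ACCE}-\beta)\overset d\to\mathcal N(0,\Sigma_v^{-1}\Theta\Sigma_v^{-1}),\qquad
\widehat\Sigma\overset p\to\Sigma_v,\qquad\widehat\Theta\overset p\to\Theta .
\]
\end{enumerate}
\end{theorem}

The limit in (ii) is that of the infeasible regression of $y_i-g_i(F)-G_i(F)\beta$ on $V_i$. A valid $q$ can be found by evaluating \eqref{star} at $m=d+1$, so neither $m$ nor $\lambda$ has to be known.

To state the converse, let $\mathcal P_N(\lambda)$ be the set of data generating processes with $\cR=\R^m$, $\|\beta\|\le1$ and the following properties:
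\begin{itemize}
\item The $u_{i,t}$ are i.i.d.\ centred Gaussian with covariance eigenvalues in $[1,2]$, and $\varepsilon_{i,t}$ is independent of $v_{i,t}$.
\item The $f_t$ are i.i.d.\ on $[0,1]^m$, with density at most $2^m$, and are independent of the errors.
\item $\mu(f)=[f',0']'$, and every coordinate of every $\cG_i-\mu$ has $\lambda$-H\"older norm at most one on $\R^m$.
\end{itemize}
Any sequence of such processes satisfies Assumptions \ref{A1}--\ref{A4} with $\omega=1$ and common constants, after passing to a subsequence along which the limits in Assumption \ref{A1}(c) exist. The rates in Theorem \ref{T1} are therefore uniform over $\mathcal P_N(\lambda)$.

\begin{theorem}\label{T2}
Suppose that $1\le m\le d+1$ and that Assumption \ref{A5} holds. Then
\[
\liminf_{N\to\infty}\ \inf_{\widetilde\beta}\ \sup_{\mathbb P\in\mathcal P_N(\lambda)}\mathbb P\big(\|\widetilde\beta-\beta\|\ge r_N\big)\ge\frac12,
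\]
where the infimum is over all estimators, in each of the following cases:
\begin{enumerate}
\item[(i)] $0<\lambda<\lambda^*$ and $r_N=N^\epsilon/\sqrt{NT}$, for some $\epsilon=\epsilon(\lambda,m,\rho)>0$;
\item[(ii)] $\rho\ge m/2$, $\lambda^*-\min\{m/4,1/2\}\le\lambda\le\lambda^*$ and $r_N=N^{-\lambda-\epsilon}$, for any $\epsilon>0$.
\end{enumerate}
\end{theorem}

Part (i) shows that the threshold in Theorem \ref{T1} cannot be lowered. In the range of part (ii), ACCE with $q+1\ge\lambda$ attains the minimax rate $N^{-\lambda}$ up to a factor $N^{o(1)}$.

\begin{remark}
The two terms in \eqref{star} have different sources. The first arises because $T$ points in $m$ dimensions lie about $T^{-1/m}$ apart, and its lower bound is proved with $F$ revealed. The second arises because the averages locate $f_t$ only to within $N^{-1/2}$. One might hope to do better by using all $N$ series to locate $f_t$, or by exploiting a very large $T$. Theorem \ref{T2} shows that neither lowers the threshold. The second term binds when $\rho>m/2$.
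\end{remark}

\section{Concluding Remarks}\label{conc}

Under a uniform rank condition and cross-sectionally independent errors, $\sqrt{NT}$ inference in the nonlinear factor model is possible for every polynomial relation between $N$ and $T$ when the smoothness exceeds $\lambda^*$. Uniform $\sqrt{NT}$-consistency is impossible when the smoothness is below $\lambda^*$. We have not settled the boundary $\lambda=\lambda^*$, nor the minimax exponent below the threshold outside the range of Theorem \ref{T2}(ii). The results are asymptotic. The tuning sequences were chosen to keep the proofs short and require a very large $N$, and we make no claim about small-sample performance.

\appendix

\section{Proofs of Main Results}\label{appA}

Throughout, $N$ is large. We write $x\lesssim y$ if $x\le\ell^Cy$, uniformly over units, periods and cells. A sequence is \emph{negligible} if it is $o(\ell^{-C})$ for every $C$. Put
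\[
\delta\equiv\ell^3N^{-1/2},\qquad\nu\equiv\delta+h^\lambda .
\]
By Assumption \ref{A5}, the sequences $1/s$, $\delta/h$, $\nu$ and all positive powers of $h$ are negligible.

\subsection{Proof of Lemma \ref{L1}}

We use four auxiliary lemmas. The first three assume Assumptions \ref{A1}--\ref{A5}.

\begin{alemma}\label{LA1}
W.p.a.1, for all $t\in\cT$, all groups $S$ and all $|a|\le\underline\lambda$,
\[
\|f_t\|\le CR,\qquad\|\widetilde f_t-\mu(f_t)\|\le\delta,\qquad\|\nabla^a(\mu_S-\mu)(f_t)\|\le\delta .
\]
The number of periods outside $\cT$ is $o_p(T)$.
\end{alemma}

\begin{alemma}\label{LA2}
W.p.a.1, $\widehat m=m$ and there are at most $R^CT/s$ nonempty cells. The number $T_0$ of periods that lie in no retained cell is $o_p(T)$.
\end{alemma}

Let $\mathcal E\in\cF$ be the event on which the w.p.a.1 statements of these two lemmas hold. Let $\overline P_{r,b}$ be $P_{r,b}$ with each $\overline z_{S,t}$ replaced by $\mu_S(f_t)$.

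\begin{alemma}\label{LA3}
Suppose that $\lambda\le q+1$ and $g\in\Lambda(\lambda,\omega)$. For a retained cell $b$, let $g^{(b)}$ be the vector of the values $g(f_t)$ in that cell. On $\mathcal E$, for $r=1,2$, there is a vector $\alpha$ such that $\|g^{(b)}-\overline P_{r,b}\alpha\|_\infty\lesssim h^\lambda$ and $|\alpha_a|\lesssim h$ for all $a\ne0$.
\end{alemma}

\begin{alemma}\label{LA4}
Let $\xi=(\xi_1,\dots,\xi_L)$ consist of independent centred random vectors whose covariance matrices have eigenvalues at most $\delta^2$. Let $\xi^*$ have the same dimensions, with independent coordinates uniform on $\{-\delta,\delta\}$. If the real function $\Phi$ is affine in each of its $L$ vector arguments separately, then $\E\Phi(\xi)=\E\Phi(\xi^*)=\Phi(0)$ and $\E\Phi(\xi)^2\le\E\Phi(\xi^*)^2$.
\end{alemma}

Condition on $\cF$ and work on $\mathcal E$. The only randomness left in $M_1$ and $M_2$ is the \emph{noise}, by which we mean the vectors $\xi_S\equiv(\overline u_{S,t})_{t\le T}\in\R^{pT}$ of the non-pilot groups. There is a fixed number of them. By Assumption \ref{A1}, they are independent and centred, with covariance eigenvalues at most $C/n\le\delta^2$. In a given cell, each group enters at most one column of one of $P_{1,b}$ and $P_{2,b}$, and it does so affinely. By \eqref{border}, the entries of $M_1$, $M_2$ and $M_1'M_2$ are therefore affine in each $\xi_S$. Lemma \ref{LA4} now allows us to compute means at zero noise, and to bound variances and second moments by their values under the noise $\xi^*$.

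Consider any value of the noise with entries in $[-\delta,\delta]$. Fix $r$ and a retained cell, and drop these indices from $P$, $\overline P$, $W$ and $B$. Each factor in the product defining an entry of $W$ is at most $1/2$ in absolute value. By Lemma \ref{LA1}, it differs from the corresponding factor of $P$ by at most $3\delta/h$. The retention rule gives $\|(W'W)^{-1}\|_{\rm op}\le\ell/n_b$. Since $BW=I$, we obtain
\begin{equation}\label{basic}
\|P\|_\infty\le1,\quad\|P-W\|_\infty+\|P-\overline P\|_\infty\le\frac{C\delta}h,\quad\|B\|_\infty\lesssim\frac1{n_b},\quad\|BP-I\|\lesssim\frac\delta h .
\end{equation}
Hence $|\det(BP)-1|\lesssim\delta/h$ and $\|P\adj(BP)B\|_\infty\lesssim1/n_b$, so that
\begin{equation}\label{Qb}
\|Q(P)\|_{\rm op}\lesssim1,\qquad\|Q(P)-I\|^2\lesssim1+n_b\delta^2/h^2 .
\end{equation}

Take $\alpha$ from Lemma \ref{LA3}, which does not depend on the noise, and put $e\equiv g^{(b)}-P\alpha$. The constant columns of $P$ and $\overline P$ agree, so $\|e\|_\infty\lesssim h^\lambda+(\delta/h)h=\nu$. At zero noise, $\|e\|_\infty\lesssim h^\lambda$. Because $Q(P)P=0$,
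\begin{equation}\label{res}
Q(P)g^{(b)}=\det(BP)\,e-P\adj(BP)Be,\qquad\|Q(P)g^{(b)}\|_\infty\lesssim\|e\|_\infty\lesssim\nu .
\end{equation}
Evaluating this at zero noise proves (i).

For (ii), change the sign of one coordinate of $\xi^*$ that belongs to a period $t$ of the cell. Other cells are unaffected. Within the cell, only row $t$ of $P$ and entry $t$ of $e$ change. By \eqref{basic}, $BP$ changes by $\lesssim1/n_b$, and so do its determinant and adjugate. The vector $Be$ is of size $\lesssim\nu$ and changes by $\lesssim\nu/n_b$. By \eqref{res}, entry $t$ of $Q(P)g^{(b)}$ changes by $\lesssim\nu$, and every other entry changes by $\lesssim\nu/n_b$.

Let $x\in\R^T$, with subvector $x^{(b)}$ in cell $b$. We have shown that $x'M_rg(F)$ changes by $\lesssim\nu(|x_t|+\|x^{(b)}\|/\sqrt{n_b})$. Each period carries a bounded number of noise coordinates, and periods outside retained cells have no effect. The Efron--Stein inequality gives, under $\xi^*$,
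\[
\Var[x'M_rg(F)]\lesssim\nu^2\sum_b\sum_{t\text{ in }b}\Big(x_t^2+\frac{\|x^{(b)}\|^2}{n_b}\Big)\le2\nu^2\|x\|^2 .
\]
By Lemma \ref{LA4}, the same bound holds under the actual noise. Since $\nu^2\lesssim N^{-1}+h^{2\lambda}$, this proves (ii). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T1}}

Consider (i). Put $A\equiv M_1'M_2$, write $\E_\cF$ for expectation given $\cF$, and work on $\mathcal E$. Sum \eqref{Qb} and \eqref{res} over the retained cells and apply Lemmas \ref{LA2} and \ref{LA4}. For every $g$ among the $g_i$ and $G_{j,i}$, this gives
\begin{gather*}
\E_\cF\|A-I_T\|^2\le T_0+\ell^CT(1/s+\delta^2/h^2),\\
\E_\cF\|Ag(F)\|^2+\E_\cF\|A'g(F)\|^2\lesssim T\nu^2 .
\end{gather*}
There is thus an $\cF$-measurable $\chi=o_p(1)$ such that, for all $i$,
\begin{equation}\label{chi}
\E_\cF\big(\|A-I_T\|^2+\|Ag_i(F)\|^2+\|AG_i(F)\|^2+\|A'G_i(F)\|^2\big)\le T\chi .
\end{equation}

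Next, let $g$ and $g^*$ be any two of the functions $g_i$ and $G_{j,i}$. The vectors $e_1\equiv M_1g(F)$ and $e_2\equiv M_2g^*(F)$ are independent given $\cF$. By Lemma \ref{L1}, $|\E_\cF(e_1'e_2)|\lesssim Th^{2\lambda}$ and $\E_\cF\|e_r\|^2\lesssim T\nu^2$. Also,
\[
\Var(e_1'e_2\mid\cF)=\E_\cF[e_1'\Var(e_2\mid\cF)e_1]+(\E_\cF e_2)'\Var(e_1\mid\cF)(\E_\cF e_2)\lesssim T\nu^4 .
\]
Consequently,
\begin{equation}\label{gg}
\big(\E_\cF|g(F)'Ag^*(F)|^2\big)^{1/2}\lesssim Th^{2\lambda}+\sqrt T/N .
\end{equation}

We begin with the numerator of \eqref{acce}. For $i\in\cI$,
\[
X_i'A(y_i-X_i\beta)=V_i'\varepsilon_i+\Xi_{1,i}+\Xi_{2,i},
\]
where
\[
\Xi_{1,i}\equiv V_i'(A-I_T)\varepsilon_i+V_i'Ag_i(F)+G_i(F)'A\varepsilon_i,\qquad\Xi_{2,i}\equiv G_i(F)'Ag_i(F).
\]
The matrix $A$ uses no unit in $\cI$. Given $\cF$ and $A$, the $\Xi_{1,i}$ are therefore independent and centred. By Assumption \ref{A1}(a)--(b), their second moments are at most $C(\|A-I_T\|^2+\|Ag_i(F)\|^2+\|A'G_i(F)\|^2)$. From \eqref{chi},
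\begin{equation}\label{xi1}
\E_\cF\Big\|\sum_{i\in\cI}\Xi_{1,i}\Big\|^2=\sum_{i\in\cI}\E_\cF\|\Xi_{1,i}\|^2\le CNT\chi ,
\end{equation}
so that $\sum_{i\in\cI}\Xi_{1,i}=o_p(\sqrt{NT})$. From \eqref{gg},
\[
\frac1{NT}\sum_{i\in\cI}\|\Xi_{2,i}\|=O_p(\ell^Ch^{2\lambda})+O_p\Big(\frac{\ell^C}{N\sqrt T}\Big),
\]
and the last term is $o_p(1/\sqrt{NT})$. Finally, $\E\|\sum_{i\notin\cI}V_i'\varepsilon_i\|^2=O(NT/\ell)$, because the groups are drawn independently of the data. Hence,
\begin{equation}\label{num}
\frac1{NT}\sum_{i\in\cI}X_i'A(y_i-X_i\beta)=\frac1{NT}\sum_{i=1}^NV_i'\varepsilon_i+o_p\Big(\frac1{\sqrt{NT}}\Big)+O_p(\ell^Ch^{2\lambda}).
\end{equation}

For the denominator, write
\[
X_i'AX_i-V_i'V_i=V_i'(A-I_T)V_i+V_i'AG_i(F)+G_i(F)'AV_i+G_i(F)'AG_i(F).
\]
We have $\E_\cF\|V_i\|^2\le CT$ and $\E_\cF\|(A-I_T)V_i\|^2\le CT\chi$. By the Cauchy--Schwarz inequality and \eqref{chi}, each of the first three terms has conditional expected norm at most $CT\sqrt\chi$. The fourth is covered by \eqref{gg}. Thus
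\begin{equation}\label{den}
\sum_{i\in\cI}\|X_i'AX_i-V_i'V_i\|=o_p(NT).
\end{equation}
The matrices $T^{-1}V_i'V_i$ are independent with bounded second moments, and so are the matrices $T^{-1}V_i'\varepsilon_i\varepsilon_i'V_i$. Units outside $\cI$ contribute $O_p(1/\ell)$ to their averages. By Chebyshev's inequality,
\begin{equation}\label{lln}
\frac1{NT}\sum_{i\in\cI}V_i'V_i\overset p\to\Sigma_v,\qquad\frac1{NT}\sum_{i\in\cI}V_i'\varepsilon_i\varepsilon_i'V_i\overset p\to\Theta .
\end{equation}
Together with \eqref{den}, this gives $\widehat\Sigma\overset p\to\Sigma_v$. The leading term of \eqref{num} is $O_p(1/\sqrt{NT})$, and
\[
\ell^Ch^{2\lambda}\le\ell^Cs^{2\lambda}(N^{-\lambda}+T^{-2\lambda/m})=N^{o(1)}(N^{-\lambda}+T^{-2\lambda/m}).
\]
This proves (i).

Consider (ii). H\"older classes on convex sets are nested, so we may replace $\lambda$ by $\min\{\lambda,q+1\}$, which still exceeds $\lambda^*$. By \eqref{star}, both $\lambda$ and $2\lambda\rho/m$ exceed $(1+\rho)/2$. Hence $\sqrt{NT}h^{2\lambda}$ is negligible, and the whole remainder in (i) is $o_p(1/\sqrt{NT})$ for small $\epsilon$. The vectors $T^{-1/2}V_i'\varepsilon_i$ are independent and centred with bounded fourth moments. Lyapunov's theorem gives the normal limit.

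It remains to treat $\widehat\Theta$. We have
\[
\widehat\psi_i-V_i'\varepsilon_i=\Xi_{1,i}+\Xi_{2,i}-X_i'AX_i(\widehat\beta_{ACCE}-\beta).
\]
By \eqref{xi1} and \eqref{gg}, $\sum_{i\in\cI}(\|\Xi_{1,i}\|^2+\|\Xi_{2,i}\|^2)=o_p(NT)$. By \eqref{den},
\[
\sum_{i\in\cI}\|X_i'AX_i\|^2\le2\sum_{i\in\cI}\|V_i'V_i\|^2+o_p(N^2T^2)=O_p(NT^2)+o_p(N^2T^2).
\]
Since $\|\widehat\beta_{ACCE}-\beta\|^2=O_p(1/(NT))$, it follows that $\sum_{i\in\cI}\|\widehat\psi_i-V_i'\varepsilon_i\|^2=o_p(NT)$. The Cauchy--Schwarz inequality and \eqref{lln} now give $\widehat\Theta\overset p\to\Theta$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T2}}

We construct two priors, indexed by $j=0,1$, which have different slopes but give the data almost the same distribution. The following lemma says that a small amount of noise variance can be traded for a few weak factors.

\begin{alemma}\label{LA5}
For every integer $L\ge2$ there are $\theta_0,\theta_1\in(0,\infty)^L$ with $\Delta\equiv\sum_{r=1}^L(\theta_{0,r}-\theta_{1,r})>0$, and a constant $C_L$, such that the following holds for all $n_1,n_2\ge1$ and $\zeta>0$. Let $\xi_r\in\{\pm1\}^{n_1}$ and $\sigma_r\in\{\pm1\}^{n_2}$ be uniform, and let $Z$ be an $n_1\times n_2$ standard Gaussian matrix, all independent. Then the laws of
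\[
\zeta\sum_{r=1}^L\sqrt{\theta_{j,r}}\,\xi_r\sigma_r'+\sqrt{1+j\Delta\zeta^2}\,Z,\qquad j=0,1,
\]
are at TV distance at most $C_L(\zeta^4n_1n_2)^{(L+1)/2}$.
\end{alemma}

\emph{Common part of the construction.} In this subsection, $h\equiv1/\lceil N^\gamma\rceil$ and $\zeta\equiv h^\lambda/\ell^2$, where $\gamma$ satisfies
\begin{equation}\label{c0}
4\lambda\gamma>\rho .
\end{equation}
Let $\tau$ be a positive constant times $\zeta^2$, and let $\iota\equiv(1,1,0,\dots,0)'/\sqrt2\in\R^p$. Under prior $j$, take $u_{i,t}\sim\mathcal N(0,I_p+j\tau\iota\iota')$. Regressing the first coordinate on the others writes $u_{i,t}$ as $[\varepsilon_{i,t}+\beta'v_{i,t},v_{i,t}']'$, with $\varepsilon_{i,t}$ independent of $v_{i,t}$ and
\[
\beta=\beta^{(j)}\equiv\big(j\tau/(2+\tau),0,\dots,0\big)'.
\]

Let $O$ be the $N\times(N-1)$ Helmert matrix. Its column $k$ is $(1,\dots,1,-k,0,\dots,0)'/\sqrt{k(k+1)}$, with $k$ leading ones. The columns are orthonormal and each sums to zero, and $\sum_k|O_{i,k}|\le2+\ell$. For random functions $\varphi_k$, drawn independently of the factors and errors, set
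\[
\cG_i(f)\equiv[f',0']'+\iota\sum_{k=1}^{N-1}O_{i,k}\varphi_k(f).
\]
Together with $\beta^{(j)}$, this determines $g_i$ and $G_i$, and $\mu(f)=[f',0']'$.

Apply the orthogonal transformation of the units given by $O$ and the normalized vector of ones. The data are then equivalent to
\[
\overline z_t=\mu(f_t)+N^{-1/2}\mathcal N(0,I_p+j\tau\iota\iota'),\qquad z^*_{k,t}=\varphi_k(f_t)+\mathcal N(0,1+j\tau),
\]
for $k<N$ and $t\le T$, with independent noise terms, together with independent standard normal variables that can be ignored. By Pinsker's inequality, replacing the covariance $I_p+j\tau\iota\iota'$ in $\overline z_t$ by $I_p$ changes the law by $O(\tau\sqrt T)$ in TV. This is $o(1)$ by \eqref{c0}, and we make the replacement.

Cut $[0,1]^m$ into $h^{-m}$ cubes $H$ of side $h$ with lower corners $f_H$. We draw $f_t=f_{H_t}+hU_t$, where $H_t$ is a uniformly chosen cube and $U_t$ is independent and uniform on a set of volume $2^{-m}$ in $(0,1)^m$. The density of $f_t$ is then at most $2^m$. Let $n_H$ be the number of periods with $H_t=H$. If $\psi$ is a fixed smooth function with compact support in $(0,1)^m$, then by scaling and disjointness of supports,
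\begin{equation}\label{bump}
\sum_Hc_H\,\psi\Big(\frac{\cdot-f_H}h\Big)\quad\text{has $\lambda$-H\"older norm at most }Ch^{-\lambda}\max_H|c_H| .
\end{equation}

\emph{Design A: sparse factor values.} Suppose that, in addition to \eqref{c0},
\begin{equation}\label{cA}
(4\lambda+m)\gamma>1+2\rho .
\end{equation}
Let $U_t$ be uniform on $[1/4,3/4]^m$, let $\psi=1$ on this set, and put $\tau\equiv\zeta^2$. Under prior 1, set $\varphi_k=0$. Under prior 0, set
\[
\varphi_k(f)=\zeta\sum_H\xi_{k,H}\,\psi\Big(\frac{f-f_H}h\Big)
\]
with independent standard normal $\xi_{k,H}$. W.p.a.1, $\max_{i,H}|\sum_kO_{i,k}\xi_{k,H}|\le\ell$. By \eqref{bump}, both priors therefore give mass $1-o(1)$ to $\mathcal P_N(\lambda)$.

Reveal $F$. The $\overline z_t$ then have the same law under both priors and are independent of $z^*$. The vectors $(z^*_{k,t})_{t:H_t=H}$ are independent over $(k,H)$. Their law is $\mathcal N(0,I+\zeta^2\mathbf 1\mathbf 1')$ under prior 0 and $\mathcal N(0,(1+\zeta^2)I)$ under prior 1. The Kullback--Leibler divergence of the first law from the second is
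\[
\tfrac12\big[n_H\log(1+\zeta^2)-\log(1+n_H\zeta^2)\big]\le\tfrac14n_H(n_H-1)\zeta^4,
\]
as is seen by differentiating in $\zeta^2$. Since $\E\sum_Hn_H(n_H-1)\le T^2h^m$, the total divergence is at most $NT^2h^m\zeta^4$. This tends to zero by \eqref{cA}, and hence so does the TV distance.

\emph{Design B: hidden local factors.} Suppose that, in addition to \eqref{c0},
\begin{equation}\label{cB}
\gamma>1/2,\qquad4\lambda\gamma>1+\max\{\rho-m\gamma,0\}.
\end{equation}
Fix a large integer $L$ and put $L_0\equiv2^L$. Prouhet's theorem (see Wright, 1959) states that $\{0,\dots,L_0^{L+1}-1\}$ can be split into $L_0$ classes that have equal sums of $k$th powers for each $k=0,\dots,L$. Index the classes by $\sigma\in\{\pm1\}^L$. To the integer $x$ attach the box
\[
\big[(x+\tfrac14)L_0^{-L-1},\,(x+\tfrac34)L_0^{-L-1}\big]\times[\tfrac14,\tfrac34]^{m-1},
\]
and let $\mathcal U_\sigma$ be the union of the boxes of class $\sigma$. These sets are compact and disjoint, with equal volumes that sum to $2^{-m}$. The uniform distributions on them have the same moments up to order $L$.

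Draw $\sigma_t$ uniformly from $\{\pm1\}^L$, and then $U_t$ uniformly from $\mathcal U_{\sigma_t}$. Choose smooth functions $\psi_1,\dots,\psi_L$, compactly supported in $(0,1)^m$, such that $(\psi_1,\dots,\psi_L)=\sigma$ on $\mathcal U_\sigma$. With $\theta_j$ and $\Delta$ from Lemma \ref{LA5}, put $\tau\equiv\Delta\zeta^2$. Under prior $j$, set
\[
\varphi_k(f)=\zeta\sum_H\sum_{r=1}^L\sqrt{\theta_{j,r}}\,\xi_{k,H,r}\,\psi_r\Big(\frac{f-f_H}h\Big),
\]
where the $\xi_{k,H,r}$ are independent uniform signs. By \eqref{bump} and the bound on the rows of $O$, both priors are supported on $\mathcal P_N(\lambda)$ for large $N$.

We first show that the averages hide the labels $\sigma_t$. Given $(H_t,\sigma_t)$, the vector $\sqrt N[\overline z_t-\mu(f_{H_t})]$ is a standard normal vector shifted by $h\sqrt N\mu(U_t)$. Expand the normal density to order $L$ in the shift, and integrate over $U_t$. The polynomial part does not depend on $\sigma_t$, because the moments match. The remainder has $L^1$ norm at most $C(h\sqrt N)^{L+1}$, because all derivatives of the normal density are integrable.

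Now $z^*$ depends on $f_t$ only through $(H_t,\sigma_t)$. In the formula for $\overline z_t$, we may therefore replace each $U_t$ by an independent draw from one fixed set $\mathcal U_\sigma$, at a total cost in TV of at most $CT(h\sqrt N)^{L+1}$. Since $\gamma>1/2$, this is $o(1)$ if $L$ is large enough. After the replacement, and given $H_1,\dots,H_T$, the $\overline z_t$ are independent of $z^*$ and have the same law under both priors.

It remains to compare the laws of $z^*$ given $H_1,\dots,H_T$. The matrices $(z^*_{k,t})_{k<N,\,t:H_t=H}$ are independent over $H$. Each has exactly the form in Lemma \ref{LA5}, with $n_1=N-1$ and $n_2=n_H$. By Bernstein's inequality and a union bound, $\max_Hn_H\le2Th^m+\ell^2$ w.p.a.1. On this event, \eqref{cB} gives $\zeta^4Nn_H\le N^{-c}$, where $c>0$ does not depend on $L$. At most $T$ cubes are occupied, so the conditional TV distance is at most $C_LTN^{-c(L+1)/2}$. This too is $o(1)$ if $L$ is large enough.

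\emph{Conclusion.} In either design, the two marginal laws of the data are at TV distance $o(1)$. For any estimator, the events $\{\|\widetilde\beta-\beta^{(j)}\|<\|\beta^{(1)}-\beta^{(0)}\|/2\}$, $j=0,1$, are disjoint. Their probabilities under the respective priors thus sum to at most $1+o(1)$. Since $\|\beta^{(1)}-\beta^{(0)}\|=N^{-2\lambda\gamma+o(1)}$, the bound in the theorem holds whenever $r_N\le N^{-2\lambda\gamma-c}$ for some $c>0$.

For (i), take $\gamma$ slightly below $\gamma_0\equiv(1+\rho)/(4\lambda)$. Then \eqref{c0} holds and $2\lambda\gamma<(1+\rho)/2$. If $\lambda<m(1+\rho)/(4\rho)$, then $m\gamma_0>\rho$ and \eqref{cA} holds. If $\lambda<(1+\rho)/2$, then $\gamma_0>1/2$ and \eqref{cB} holds. One of these cases applies whenever $\lambda<\lambda^*$.

For (ii), we have $\lambda^*=(1+\rho)/2$, and the hypotheses give $2\lambda\ge\max\{\rho,1+\rho-m/2\}\ge1$. Hence \eqref{c0} and \eqref{cB} hold for every $\gamma>1/2$. Taking $\gamma$ close enough to $1/2$ completes the proof. \hfill$\blacksquare$

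\section{Additional Results}\label{appB}

\subsection{Proof of Lemma \ref{LA1}}

Condition on $F$, and put $x_t\equiv\ell n^{-1/2}(1+\|f_t\|)^\omega$. Each group is a simple random sample of units, and $\|\nabla^a\cG_i(f_t)\|\le C(1+\|f_t\|)^\omega$ for $|a|\le\underline\lambda$. By Hoeffding's (1963) inequality for sampling without replacement, the probability that $\|\nabla^a(\mu_S-\mu)(f_t)\|>x_t$ is at most $Ce^{-c\ell^2}$. By Assumption \ref{A5} and a union bound, w.p.a.1 this occurs for no $(S,a,t)$.

Next, condition on the groups. By Chebyshev's inequality, a given coordinate of $\overline u_{S,t}$ exceeds $Cn^{-1/2}$ in absolute value with probability at most $1/4$. These events are independent across the pilot groups. The probability that they occur for at least half of the pilot groups is thus at most $e^{-c\ell^2}$. Another union bound shows that, w.p.a.1, $\|\widetilde f_t-\mu(f_t)\|\le Cx_t$ for all $t\le T$.

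Since $\kappa>2\omega\rho$, there is $\gamma>\rho/\kappa$ with $\gamma\omega<1/2$. By Markov's inequality, $\max_t\|f_t\|\le N^\gamma$ w.p.a.1, and then $\max_tx_t=o(1)$. For $t\in\cT$ it follows that $\|\mu(f_t)\|\le R+1$. Assumption \ref{A4} and $\|\mu(0)\|\le C$ then give $\|f_t\|\le CR$. For such $t$, $x_t\le C\ell^{5/2}R^\omega N^{-1/2}=o(\delta)$, which proves the three inequalities. Finally, $t\notin\cT$ implies $\|\mu(f_t)\|>R-1$. The expected fraction of periods with this property tends to zero, because $\mu(f_t)=O_p(1)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{LA2}}

\emph{A counting bound.} Let $\eta$ be nonrandom with $T\eta^m\ge1$. Cut $\R^m$ into cubes $H$ of side $\eta$, and let $N_H$ count the periods with $f_t\in H$ and $w(f_t)\le R$. Then $\E N_H\le RT\eta^m$. Call period $t$ \emph{$\eta$-light} if $w(f_t)\le R$ and the cube containing $f_t$ has $N_H\le2RT\eta^m$. We claim that only $o_p(T)$ periods are not $\eta$-light.

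We use a random-sign argument, as in Rio (2017, Chapter 1). For any signs $\sigma_H$, the sum $\sum_H\sigma_HN_H$ is a sum over $t$ of a function of $f_t$ bounded by one. By the covariance inequality for bounded mixing variables, its variance is at most $T[1+8\sum_j\alpha_f(j)]$. Averaging over independent uniform signs gives $\sum_H\Var(N_H)\le CT$. If $N_H>2RT\eta^m$, then $N_H-\E N_H>N_H/2$, and so $N_H\le2(N_H-\E N_H)^2/(RT\eta^m)$. The expected number of periods that are not light is therefore at most $T\,\mathbb P(w(f_t)>R)+CT/R=o(T)$. This proves the claim.

\emph{The dimension.} Work on the event of Lemma \ref{LA1}. For $\delta\le\eta\le1$, the set $\cR\cap\{\|f\|\le CR\}$ is covered by $C(R/\eta)^m$ cubes of side $\eta$, and $\mu$ is $CR^\omega$-Lipschitz on it. Hence the points $\widetilde f_t$, $t\in\cT$, occupy at most $R^{C_0}\eta^{-m}$ cubes of a grid of side $\eta$ in $\R^p$, for some constant $C_0$. In particular, $K_0\le R^{C_0}s^m$.

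Conversely, by Assumption \ref{A4}, periods whose pilots share a cube of side $1/s$ have factors within $C/s$ of each other. Such a cube thus holds at most $CRTs^{-m}$ periods that are $(1/s)$-light. W.p.a.1, at least $T/2$ periods are light and in $\cT$, and then $K_0\ge s^m/(CR)$. Since $\log R=o(\log s)$, we have $\widehat m=m$ w.p.a.1. We may now treat $h$ as nonrandom, with $Th^m\ge s$. The number of nonempty cells is at most $R^{C_0}h^{-m}\le R^{C_0}T/s$.

\emph{The retained cells.} Let $\vartheta\equiv R^{-C_1}$, with $C_1$ chosen below. From now on, light means $\vartheta h$-light. Note that $T(\vartheta h)^m\ge s\vartheta^m\ge1$. Call a cell \emph{rich} if $n_b\ge Th^mR^{-C_0-1}$ and at least half of its periods are light. Cells that fail the first condition hold at most $T/R$ periods in total. Those that fail the second hold $o_p(T)$ periods. It is therefore enough to show that every rich cell is retained.

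Fix a nonempty cell, and let $t_b$ be its first period. Put $D\equiv\nabla\mu(f_{t_b})\in\R^{p\times m}$, $x_t\equiv(f_t-f_{t_b})/h$ and $x_0\equiv(\mu(f_{t_b})-c_b)/h$. By Assumption \ref{A4} and Lemma \ref{LA1}, for $t$ in the cell,
\begin{equation}\label{lin}
\|x_t\|+\|x_0\|\le C,\qquad\Big\|\frac{\widetilde f_t-c_b}h-x_0-Dx_t\Big\|\le\frac\delta h+CR^\omega h^{\lambda_0-1}.
\end{equation}
The last bound is negligible. The singular values of $D$ lie in $[c,CR^\omega]$. By the Cauchy--Binet formula, some $J$ with $m$ elements has $|\det D_J|\ge c$, and then $\|D_J^{-1}\|\le R^C$.

Let $\alpha$ be a unit vector indexed by $\mathcal A(J)$, and put $\pi(x)\equiv\sum_a\alpha_a(x_0+Dx)^a$. The substitution $x\mapsto(x_0+Dx)_J$ and its inverse have coefficients at most $R^C$. The coefficient vector of $\pi$ therefore has norm between $R^{-C}$ and $R^C$. Let $\mathcal B\subset\R^m$ be a fixed ball that contains every point within distance $\sqrt m$ of any $x_t$. Then $\sup_{\mathcal B}|\pi|\ge R^{-C}$, and $\pi$ is $R^C$-Lipschitz on $\mathcal B$.

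The inequality of Brudnyi and Ganzburg (1973) states that
\[
\sup_{\mathcal B}|\pi|\le\Big(\frac{4m\vol\mathcal B}{\vol E}\Big)^q\sup_E|\pi|
\]
for every polynomial $\pi$ of degree at most $q$ and every $E\subseteq\mathcal B$ of positive volume. It follows that $\vol\{x\in\mathcal B:|\pi(x)|\le y\}\le R^Cy^{1/q}$ for all $y>0$.

Suppose that $t$ is light and $|\pi(x_t)|\le\vartheta$. In the $x$ coordinates, the cube containing $f_t$ has side $\vartheta$, and so it lies in $\{x\in\mathcal B:|\pi(x)|\le R^C\vartheta\}$. There are at most $R^C\vartheta^{1/q}\vartheta^{-m}$ such cubes, each with at most $2RT(\vartheta h)^m$ light periods. The number of such periods is thus at most $R^{C_2}\vartheta^{1/q}Th^m$, where $C_2$ depends neither on $C_1$ nor on $\alpha$.

Choose $C_1=q(C_2+C_0+2)$. In a rich cell, the last bound is then below $n_b/4$, so at least $n_b/4$ periods have $|\pi(x_t)|>\vartheta$. By \eqref{lin}, these periods have $|(W_b\alpha)_t|\ge\vartheta/2$ when $W_b$ is built on $J$. Since $\alpha$ was arbitrary, the smallest eigenvalue of $W_b'W_b/n_b$ is at least $\vartheta^2/16\ge1/\ell$. The cell is therefore retained. \hfill$\blacksquare$

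\subsection{Proof of Lemma \ref{LA3}}

We use the notation of \eqref{lin}, with $J$ now the set chosen in Step 2. If $\lambda\le1$, take $\alpha_0=g(f_{t_b})$ and set all other coefficients to zero. Suppose then that $1\le\underline\lambda\le q$.

Let $v\in\R^m$ be a unit vector. The vector with entries $v'(\widetilde f_t-\widetilde f_{t_b})_J/h$ equals $W_b\alpha^*$ for some $\alpha^*$ with $\|\alpha^*\|\ge1$. Because the cell is retained, one of these entries is at least $\ell^{-1/2}$ in absolute value. By \eqref{lin}, that entry equals $v'D_Jx_t$ up to a negligible error. Hence $\|D_J'v\|\ge c\ell^{-1/2}$, and so $\|D_J^{-1}\|\lesssim1$.

For $a\in\mathcal A(J)$ with $|a|\le\underline\lambda$, define
\[
\Psi_a(f)\equiv(\mu(f)-\mu(f_{t_b}))^a,\qquad\Phi_a(f)\equiv\prod_{k=1}^{|a|}\big(\mu_{S(r,a,k)}(f)-c_b\big)_{j(a,k)} .
\]
Then $(\overline P_{r,b})_{t,a}=h^{-|a|}\Phi_a(f_t)$. Collect the Taylor coefficients of the $\Psi_a$ at $f_{t_b}$, up to order $\underline\lambda$, in a square matrix. Its entries are $\lesssim1$. The expansion of $\Psi_a$ starts with $(D(f-f_{t_b}))^a$, so the matrix is block triangular by degree. Its diagonal blocks represent the substitution $D_J$ on homogeneous polynomials, and their inverses represent the substitution $D_J^{-1}$. The inverse of the whole matrix therefore has norm $\lesssim1$.

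By Lemma \ref{LA1} and $\|\mu(f_{t_b})-c_b\|\le Ch$, the corresponding matrix for the $\Phi_a$ differs from this one by $\lesssim h$. As $h$ is negligible, that matrix also has an inverse of norm $\lesssim1$. There are thus coefficients with $|\gamma_a|\lesssim1$ such that all derivatives of $g-\sum_a\gamma_a\Phi_a$ of order at most $\underline\lambda$ vanish at $f_{t_b}$. This function has $\lambda$-H\"older norm $\lesssim1$ on the convex set $\cR\cap\{\|f\|\le CR\}$. Since $\|f_t-f_{t_b}\|\le Ch$, Taylor's theorem bounds its absolute value at each $f_t$ in the cell by $\ell^Ch^\lambda$. Take $\alpha_a=h^{|a|}\gamma_a$ for $|a|\le\underline\lambda$, and $\alpha_a=0$ otherwise. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{LA4}}

A separately affine function can be written as
\[
\Phi(\xi)=\sum_{\mathcal S\subseteq\{1,\dots,L\}}c_{\mathcal S}'\bigotimes_{k\in\mathcal S}\xi_k,\qquad c_\emptyset=\Phi(0).
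\]
The $\xi_k$ are independent and centred, so the terms with $\mathcal S\ne\emptyset$ have mean zero and distinct terms are orthogonal. The second moment of term $\mathcal S$ is
\[
c_{\mathcal S}'\Big(\bigotimes_{k\in\mathcal S}\Var\xi_k\Big)c_{\mathcal S}\le\delta^{2|\mathcal S|}\|c_{\mathcal S}\|^2 .
\]
The same statements hold for $\xi^*$, with equality in the last display. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{LA5}}

The map $\theta\mapsto(\sum_r\theta_r^k)_{k=1,\dots,L}$ has a nonsingular Jacobian, of Vandermonde type, at $\theta_1\equiv(1,\dots,L)$. By the inverse function theorem, there is a positive vector $\theta_0$ with a larger sum and the same power sums of orders $2,\dots,L$.

Let $\widetilde Z$ be another independent standard Gaussian matrix, and put
\[
Y_j\equiv\sum_r\sqrt{\theta_{j,r}}\,\xi_r\sigma_r'+\sqrt{j\Delta}\,\widetilde Z .
\]
The laws to be compared are those of $\zeta Y_j+Z$. The entries of $\xi_r\sigma_r'$ are uncorrelated with unit variance, so $Y_0$ and $Y_1$ have the same covariances. Their cumulants of odd order vanish by symmetry. For $2\le k\le L$, the joint cumulants of order $2k$ of $Y_j$ are $\sum_r\theta_{j,r}^k$ times those of $\xi_1\sigma_1'$, and do not depend on $j$. All joint moments of $Y_0$ and $Y_1$ of order at most $2L+1$ therefore agree.

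Let $Y_{j'}^*$ be an independent copy of $Y_{j'}$, and put $X_{j,j'}\equiv\operatorname{tr}(Y_j'Y_{j'}^*)$. This is a fixed linear combination of at most $(L+1)^2$ symmetric variables of three kinds: $(\xi'\xi^*)(\sigma'\sigma^*)$, $\xi'\widetilde Z\sigma$ and $\operatorname{tr}(\widetilde Z'\widetilde Z^*)$. Let $x^2n_1n_2<1$, and let $Z_0$ be standard normal. Using $\cosh y\le e^{y^2/2}$ twice,
\[
\E e^{x(\xi'\xi^*)(\sigma'\sigma^*)}\le\E e^{x^2n_2(\xi'\xi^*)^2/2}=\E e^{x\sqrt{n_2}Z_0\,\xi'\xi^*}\le\E e^{x^2n_1n_2Z_0^2/2}=(1-x^2n_1n_2)^{-1/2}.
\]
The moment generating functions of the other two kinds are $e^{x^2n_1n_2/2}$ and $(1-x^2)^{-n_1n_2/2}$, which obey the same bound. By convexity, there is $c_L>0$ such that $\E e^{\overline x|X_{j,j'}|}\le4$ for $\overline x\equiv c_L/\sqrt{n_1n_2}$.

We may assume that $\zeta^2\le\overline x$, since otherwise the claim is trivial. Let $\mathcal L_j$ be the density of $\zeta Y_j+Z$ with respect to the law of $Z$. A Gaussian integral gives
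\[
\E[\mathcal L_0(Z)-\mathcal L_1(Z)]^2=\sum_{j,j'\in\{0,1\}}(-1)^{j+j'}\,\E e^{\zeta^2X_{j,j'}} .
\]
Expand the exponentials. The terms of order at most $2L+1$ cancel, because the moments of $Y_0$ and $Y_1$ agree. The rest of each series is at most $(\zeta^2/\overline x)^{2L+2}\,\E e^{\overline x|X_{j,j'}|}$ in absolute value. The display is thus at most $16(\zeta^2/\overline x)^{2L+2}$. By the Cauchy--Schwarz inequality, the TV distance is at most $2(\zeta^2/\overline x)^{L+1}$. \hfill$\blacksquare$

\end{document}
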